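\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\La}{\Lambda}
\newcommand{\Ga}{\Gamma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\bE}{\mathbf{E}}
\DeclareMathOperator{\bP}{\mathbf{P}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\textbf{Decomposition over income strata and a characterization of integrated expectile measures}}
\author{Claude}
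\date{Autonomous unpublished manuscript}
\maketitle

\begin{description}
\item[Abstract.]
An inequality index is stratum-decomposable if, whenever the population is cut into a poorer and a richer part, it equals a between-part term plus the separate contributions of the two parts.
We consider continuous, scale-invariant indices of finitely supported distributions of positive incomes.
Such an index is stratum-decomposable and consistent with the convex order exactly when it is the mass, under a positive measure, of the convex curves crossed by the gap between the diagonal and the Lorenz curve.
If the index is also differentiable away from perfect equality, the curves can be taken straight, and the index is a weighted area of the expectile star-shaped set of Cascos and Tarsia.
Among law-invariant, translation-invariant and positively homogeneous functionals, the same three axioms characterize the integrated expectile deviations with atomless weight.
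If consistency is strict and decomposability is weakened to an ordinal independence axiom, one obtains exactly the power means of normalized expectile deviations with atomless weight of full support.

\item[Key words.] Expectiles, inequality indices, decomposability, convex stochastic order, deviation and risk measures, valuations.

\item[AMS subject classifications.] 60E15, 62P20, 91B82, 91G70, 52B45.
\end{description}

\section*{Introduction}

The main families of inequality indices are singled out by the way they combine information on subpopulations.
Additive decomposability over arbitrary subgroups leads to the generalized entropy indices~\cite{Bou,Sho80}, and a weak aggregation property leads to their increasing transforms~\cite{Sho84}.
If only subgroups with non-overlapping incomes are admitted, the Gini index joins them~\cite{Ebe88a}.
Separability on rank-ordered incomes produces the rank-dependent indices and their extensions~\cite{Wey,Ebe88b,GJ}.
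In risk measurement, comonotonic additivity plays the same part for mixtures of expected shortfalls~\cite{Kus,Ace}.

Expectiles~\cite{NP} have their own axiomatic theory, based on elicitability~\cite{BB,Zie} or on disappointment hedging~\cite{BMMWW}.
These axioms select a single expectile level.
Cascos and Tarsia~\cite{CT} integrate over all levels.
They obtain risk measures, deviation measures and inequality indices, and they interpret the indices through the weighted area of a star-shaped set bounded by the scaled expectile curves.
They observe that their indices are not decomposable in the classical sense, and they leave weaker forms of decomposability open~\cite[Section~4.1]{CT}.
Their work also raises a more basic question: which principles would lead one to measure inequality by integrating expectiles?

The present paper answers both questions with one axiom.
Cut the population into a poorer and a richer stratum, and give everybody the mean income of their stratum.
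Define the contribution of a stratum as the increase of the index when its true incomes are restored.
The axiom requires the two contributions to add up.
It holds for the Gini index, for the generalized entropies and, as we show, for the indices of~\cite{CT}.

We determine all the continuous, scale-invariant, convex-order consistent indices of positive simple random variables that satisfy this axiom (Theorem~\ref{thm:index}).
Those that are differentiable away from perfect equality are weighted areas of the expectile star-shaped set, although no axiom mentions expectiles.
For strictly consistent indices, the additive axiom follows, after an increasing transformation, from an ordinal one.
The ordinal axiom says that whether a redistribution within one stratum raises inequality does not depend on how the other stratum shares its income.
In particular, a law-invariant, translation-invariant and positively homogeneous functional of simple random variables is strictly consistent, differentiable and independent in this sense if and only if
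\[
D(X)=c\,\bigg(\int_0^1\Big(\frac{e_X(\alpha)-\bE[X]}{2\alpha-1}\Big)^{q}\,d\nu(\alpha)\bigg)^{1/q},
\]
where $c>0$, $q\in\R$, and $\nu$ is an atomless probability measure of full support (Theorem~\ref{thm:expectile}).
The exponent $q=1$ gives the integrated expectile deviations.
The standard deviation corresponds to $q=2$ and Lebesgue measure.

The main tool is a representation of monotone, radially continuous, stratum-decomposable functionals by a positive measure on convex curves.
It is a counterpart, for Lorenz curves, of the representations of~\cite{GJ,Seg}, where a preference is described by a measure of the epigraph of the distribution function.
Our ordinal axiom is the mean-preserving restriction of the ordinal independence of~\cite{GJ}.
On the geometric side, the closest result is due to Ilienko, Molchanov and Vison\`a~\cite{IMV}.
They write integer-valued monotone $\sigma$-continuous valuations in the plane as sums of hitting indicators of convex sets, and they show that negative terms may be unavoidable.
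Here the values are real and the measure is positive.
The proof combines smoothing by a group action, familiar from the theory of valuations, with the decomposition of a divergence-free field into curves, in the spirit of~\cite{Smi}.

Section~\ref{sec:framework} introduces the axioms.
Section~\ref{sec:barriers} develops the representation.
Section~\ref{sec:indices} applies it to inequality indices, and Section~\ref{sec:deviations} to deviation and risk measures.
Section~\ref{sec:conclusions} concludes.
The two longest proofs are given in Appendices~\ref{app:crossing} and~\ref{app:ordinal}.

\section{Lorenz profiles, expectiles and strata}
\label{sec:framework}

We describe a distribution by the gap between its Lorenz curve and the line of equality.
Both the expectiles and the axioms take a simple form in these terms.

\subsection{Preliminaries and notation}

The underlying probability space is atomless.
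Let $\cS$ be the space of random variables with finitely many values, and let $\cS_+$ consist of the strictly positive ones.
For $X\in\cS_+$, put $\widetilde X=X/\bE[X]$.
The \emph{profile} of $X\in\cS$ is
\[
\La_X(p)=\int_0^p\big(\bE[X]-F_X^{-1}(u)\big)\,du,\qquad p\in[0,1].
\]
It determines the law of $X$ up to translation.
As is well known, $\La_{X+Y}\le\La_X+\La_Y$, and $X\le_{\rm cx}Y$ if and only if $\bE[X]=\bE[Y]$ and $\La_X\le\La_Y$.

For $b\in\{1,\infty\}$, let $\cL_b$ be the set of concave, piecewise affine functions $\La\not\equiv0$ on $[0,1]$ with $\La(0)=\La(1)=0$ and $\La'(0)<b$.
Then $\cL_\infty$ is the set of profiles of non-degenerate variables in $\cS$.
Since $\La_X'(0)=\bE[X]-\min X$, the set $\cL_1$ corresponds to the non-degenerate variables in $\cS_+$ with unit mean.
A \emph{vertex} of $\La$ is a point of $(0,1)$ at which the slope changes.
An \emph{edge} is a maximal interval on which $\La$ is affine.
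A profile with a single vertex is called a \emph{tent}.

For $\alpha\in(0,1)$, the expectile $e_X(\alpha)$ is the solution $x$ of
$\alpha\bE[(X-x)_+]=(1-\alpha)\bE[(X-x)_-]$.
We set $e_X(0)=\min X$ and $e_X(1)=\max X$, and we write
\[
r_X(\alpha)=\bE\big[|X-e_X(\alpha)|\big],\qquad
\ell_\alpha(p)=(1-\alpha)p+\alpha(1-p).
\]
Every nonzero affine function that is nonnegative on $[0,1]$ equals $c\ell_\alpha$ for a unique $c>0$ and $\alpha\in[0,1]$.
We call $\alpha$ its \emph{level}.
The next lemma is a form of the known Kusuoka representation of expectiles; see~\cite{Del}.

\begin{lemma}\label{lem:expectile}
For $X\in\cS$ and $\alpha\in[0,1]$,
\[
e_X(\alpha)-\bE[X]=(2\alpha-1)\,r_X(\alpha),\qquad
r_X(\alpha)=\max_{0<p<1}\frac{\La_X(p)}{\ell_\alpha(p)}.
\]
\end{lemma}

\begin{proof}
Let $x=e_X(\alpha)$. The defining equation gives
\begin{equation}\label{eq:parts}
\bE[(X-x)_+]=(1-\alpha)\,r_X(\alpha),\qquad \bE[(X-x)_-]=\alpha\, r_X(\alpha),
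\end{equation}
and the first identity follows. Moreover,
\begin{align*}
r_X(\alpha)\,\ell_\alpha(p)&=p\bE[(X-x)_+]+(1-p)\bE[(X-x)_-]\\
&=p\,(\bE[X]-x)+\int_0^1\big(x-F_X^{-1}(u)\big)_+\,du\ \ge\ \La_X(p).
\end{align*}
Equality holds when $x$ is a $p$-quantile of $X$, which is the case for some $p\in(0,1)$.
\end{proof}

\subsection{Axiomatic framework}

A \emph{relative index} is a law-invariant map $I\colon\cS_+\to\R$ such that $I(1)=0$, $I(tX)=I(X)$ for $t>0$, and
$\theta\mapsto I(\theta X+(1-\theta)\bE[X])$ is continuous on $[0,1]$ for every $X$.
A \emph{deviation measure} is a law-invariant map $D\colon\cS\to\R$ such that $D(tX+c)=tD(X)$ for $t\ge0$ and $c\in\R$.
Subadditivity is not assumed.

An event $A$ with $0<\bP[A]<1$ is a \emph{lower stratum} of $X$ if no value of $X$ on $A$ exceeds a value of $X$ on $A^c$.
Its complement is then an \emph{upper stratum}.
For a stratum $A$ of either kind, $X^A$ equals $\bE[X\mid A]$ on $A$ and $X$ on $A^c$.
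We consider the following properties of a law-invariant functional $\Psi$.

\begin{description}
\item[(con)] \emph{Convex-order consistency.} If $X\le_{\rm cx}Y$, then $\Psi(X)\le\Psi(Y)$.

\item[(str)] \emph{Strict consistency.} If $X\le_{\rm cx}Y$ and the laws differ, then $\Psi(X)<\Psi(Y)$.

\item[(dec)] \emph{Stratum decomposability.} If $A$ is a stratum of $X$ and $\bar X=(X^A)^{A^c}$, then
\[
\Psi(X)=\Psi(\bar X)+\big[\Psi(X^{A^c})-\Psi(\bar X)\big]+\big[\Psi(X^{A})-\Psi(\bar X)\big].
\]

\item[(ind)] \emph{Stratum independence.} Let $X$ and $Y$ have the same mean and agree on $A$, where $A$ is a lower stratum of both or an upper stratum of both. Then
\[
\Psi(X)\le\Psi(Y)\iff\Psi(X^A)\le\Psi(Y^A).
\]

\item[(dif)] \emph{Differentiability.} For every $n$, the value of $\Psi$ at the empirical distribution of $x=(x_1,\dots,x_n)$ is differentiable in $x$ at every nonconstant vector of the domain.
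\end{description}

The three terms in (dec) are the inequality between the strata, the contribution of $A$ and the contribution of $A^c$.
Unlike classical decomposability, (dec) does not tie the contribution of a stratum to the index of that stratum as a population of its own.
It implies (ind), because $X^{A^c}=Y^{A^c}$ in the situation of (ind).

We regard a relative index as a function on $\cL_1\cup\{0\}$, through $\La_{\widetilde X}$, and a deviation measure as a function on $\cL_\infty\cup\{0\}$.
Then (con) and (str) say that this function is nondecreasing and strictly increasing, respectively.
For $t\in(0,1)$, let $\La^{[0,t]}$ and $\La^{[t,1]}$ be obtained by replacing $\La$ by its chord on the indicated interval.
Let $\La^t$ be the tent obtained by making both replacements.
Axiom (dec) becomes
\begin{equation}\label{eq:add}
V(\La)+V(\La^t)=V(\La^{[0,t]})+V(\La^{[t,1]})
\end{equation}
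for $V=\Psi$.
Axiom (ind) says that the order of two profiles that agree on $[0,t]$, or on $[t,1]$, is unchanged when their common part is replaced by its chord.

We call $V\colon\cL_b\to\R$ \emph{admissible} if it is nondecreasing, each map $\theta\mapsto V(\theta\La)$ is continuous where it is defined, and~\eqref{eq:add} holds.
The first two properties alone imply that
\begin{equation}\label{eq:ratio}
V(\La_n)\to V(\La)\quad\text{whenever }\La_n/\La\to1\text{ uniformly on }(0,1).
\end{equation}

\begin{lemma}\label{lem:valuation}
Let $V$ satisfy~\eqref{eq:add}. If $\La,\Ga\in\cL_b$ and $\max\{\La,\Ga\}$ is concave, then
\[
V(\max\{\La,\Ga\})+V(\min\{\La,\Ga\})=V(\La)+V(\Ga).
\]
\end{lemma}

\begin{proof}
Choose $0<t_1<\dots<t_k<1$ so that, on each cell of this partition, both profiles are affine and their difference does not change sign.
Put $\La_i=\La^{[t_i,1]}$, so that $\La_1=\La^{t_1}$ and $\La_k=\La$.
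Applying~\eqref{eq:add} to $\La_{i+1}$ at $t_i$ gives
\[
V(\La_{i+1})-V(\La_i)=V\big(\La_{i+1}^{[0,t_i]}\big)-V(\La^{t_i}).
\]
The right-hand side depends only on $\La(t_i)$ and $\La(t_{i+1})$.
Thus $V(\La)$ is a sum of terms, each determined by the restriction of $\La$ to one cell.
The same formula applies to the other three profiles.
On each cell, the maximum and the minimum are $\La$ and $\Ga$ in some order.
\end{proof}

\section{Representation by convex barriers}
\label{sec:barriers}

This section contains the three steps of the argument.
We represent admissible functions by measures on convex curves, we reduce (ind) to~\eqref{eq:add}, and we show that under (dif) the curves can be taken straight.

\subsection{The crossing formula}

A \emph{barrier} is a continuous convex function $h\colon[0,1]\to[0,\infty)$, $h\not\equiv0$, such that $h(p)/p$ is nonincreasing and $h(p)/(1-p)$ is nondecreasing on $(0,1)$.
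These two conditions say that all supporting lines at points of $(0,1)$ are nonnegative on $[0,1]$.
Thus the barriers are the finite suprema of nonempty families of functions $c\ell_\alpha$.
A barrier is positive on $(0,1)$ and has Lipschitz constant at most $\max\{h(0),h(1)\}$.
By the Arzel\`a--Ascoli theorem, the set $\cH_b$ of barriers with $h(1)<b$ is a separable, locally compact space under the uniform metric.

Put
\[
\rho_h(\La)=\max_{0<p<1}\frac{\La(p)}{h(p)}.
\]
The maximum is attained between the first and the last vertex of $\La$, so it is continuous in $h$.
We say that $\La$ \emph{crosses} $h$ if $\La\not\le h$, that is, if $\rho_h(\La)>1$.
A barrier crossed by some $\La\in\cL_b$ belongs to $\cH_b$, since $h(1)\le h(p)/p$.
For $\La\le\Ga$ in $\cL_b$, let
\[
G(\La,\Ga)=\{h\in\cH_b:\ \rho_h(\La)\le1<\rho_h(\Ga)\}.
\]

\begin{theorem}\label{thm:crossing}
If $V\colon\cL_b\to\R$ is admissible, there is a positive Radon measure $m$ on $\cH_b$ such that
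\begin{equation}\label{eq:crossing}
V(\Ga)-V(\La)=m\big(G(\La,\Ga)\big)\qquad\text{for all }\La\le\Ga\text{ in }\cL_b.
\end{equation}
Conversely, a real function $V$ satisfying~\eqref{eq:crossing} is nondecreasing and satisfies~\eqref{eq:add}.
\end{theorem}

We then say that $m$ \emph{represents} $V$.
The existence of $m$ is proved in Appendix~\ref{app:crossing}.

\begin{proof}[Proof of the converse]
It suffices to check~\eqref{eq:add} for the indicator of crossing a fixed $h$.
The profiles $\La$ and $\La^t$ are the maximum and the minimum of $\La^{[0,t]}$ and $\La^{[t,1]}$.
So the identity can fail only if the last two both cross $h$ while $\La^t\le h$.
In that case the concave function $\La-h$ is positive at a point on each side of $t$.
Hence $\La^t(t)=\La(t)>h(t)$, a contradiction.
\end{proof}

\begin{remark}\label{rem:barriers}
Two kinds of barriers are familiar.
For $h(p)=\max\{p/t,(1-p)/(1-t)\}$ one has $\rho_h(\La)=\La(t)$.
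These barriers generate the Gini index $2\int_0^1\La_{\widetilde X}(t)\,dt$ and its weighted versions.
For $h=\ell_\alpha$ one has $\rho_h(\La_X)=r_X(\alpha)$, by Lemma~\ref{lem:expectile}.
\end{remark}

\subsection{From independence to decomposability}

Under strict consistency, the ordinal axiom gives the additive one after a change of scale.
The proof is given in Appendix~\ref{app:ordinal}.

\begin{proposition}\label{prop:ordinal}
Let $\Psi$ be a relative index $(b=1)$ or a deviation measure $(b=\infty)$ satisfying \textup{(str)} and \textup{(ind)}.
There is a continuous, strictly increasing function $f$ on the open interval $\Psi(\cL_b)$ such that $f\circ\Psi$ is admissible.
It is unique up to increasing affine maps.
\end{proposition}

The function $f$ may be unbounded below. This is why~\eqref{eq:crossing} is stated for differences.

\subsection{Differentiability and affine barriers}

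The \emph{splitting function} of an edge $[p_1,p_2]$ of $\La$ is $T(p)=(\min\{p-p_1,p_2-p\})_+$.
An edge corresponds to a class of equal incomes.
For small $\eps>0$, the profile $\La+\eps T$ arises when half of this class loses $\eps$ and the other half gains $\eps$.
We call $V$ \emph{neutral at ties} if
\[
V(\La+\eps T)-V(\La)=o(\eps),\qquad\eps\downarrow0,
\]
for every $\La\in\cL_b$ with rational vertices and each of its splitting functions.

\begin{lemma}\label{lem:ties}
A relative index or deviation measure $\Psi$ satisfying \textup{(dif)} is neutral at ties.
If it also satisfies \textup{(str)} and \textup{(ind)}, the function $V=f\circ\Psi$ of Proposition~\ref{prop:ordinal} is neutral at ties.
\end{lemma}

\begin{proof}
A profile with rational vertices comes from a vector in which every value occurs an even number of times.
By symmetry, the partial derivatives of $\Psi$ with respect to equal coordinates agree.
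This proves the first claim.

For the second, suppose that $V(\La+\eps_jT)-V(\La)\ge\delta_j:=c\,\eps_j$, where $c>0$ and $\eps_j\downarrow0$.
Let $T^*$ be the splitting function of another edge, and put $\La_s=\La+sT^*$.
By Lemma~\ref{lem:valuation}, there is $s_0>0$ such that, for $0\le s\le s_0$ and all large $j$,
\[
V(\La_s+\eps_jT)-V(\La_s)=V(\La+\eps_jT)-V(\La)\ge\delta_j.
\]
By (str), the values $v=V(\La_s)$ fill a non-degenerate compact interval.
For each of them, the first claim shows that $F=f^{-1}$ satisfies
\[
0\le F(v+\delta_j)-F(v)\le\Psi(\La_s+\eps_jT)-\Psi(\La_s)=o(\delta_j).
\]
By Baire's theorem, there are $v_1<v_2$ and $j_0$ such that $F(v+\delta_j)-F(v)\le\delta_j$ for all $v\in[v_1,v_2]$ and $j\ge j_0$.
Dominated convergence gives
\[
F(v_2)-F(v_1)=\lim_{j\to\infty}\int_{v_1}^{v_2}\frac{F(v+\delta_j)-F(v)}{\delta_j}\,dv=0.
\]
This contradicts the strict monotonicity of $F$.
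\end{proof}

\begin{proposition}\label{prop:affine}
Let $V$ be admissible and neutral at ties.
Then $V$ is represented by a measure that is concentrated on the affine barriers and gives no mass to any single level.
If $b=\infty$, every representing measure has these properties.
\end{proposition}

\begin{proof}
Let $m$ represent $V$.
Fix $\La\in\cL_\infty$ with rational vertices, an edge with splitting function $T$, and a compact interval $C$ in the interior of this edge.
Put $\kappa=\min_CT/\La>0$ and $\theta_h=1/\rho_h(\La)$.
Let $E$ be the set of $h\in\cH_b$ such that $\theta_h\La\in\cL_b$ and $\theta_h\La$ touches $h$ at a point of $C$.
If $\theta\La\in\cL_b$ and $\eps$ is small, then
\[
\{h\in E:\ \theta\le\theta_h<\theta+\kappa\eps\}\subseteq G(\theta\La,\theta\La+\eps T).
\]
The image $\lambda$ of $m|_E$ under $h\mapsto\theta_h$ is locally finite on $(0,b/\La'(0))$, by~\eqref{eq:crossing}.
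The inclusion shows that $\lambda([\theta,\theta+\delta))=o(\delta)$ at every point $\theta$ of this interval.
So the distribution function of $\lambda$ is continuous and has zero right derivative everywhere.
Hence $m(E)=0$.

For $h\in\cH_b$, the set $\{p\in(0,1):h(p)<bp\}$ is a nonempty interval $(p_h,1)$.
Fix $\alpha\in[0,1]$, and let $N_\alpha$ be the set of $h$ having a supporting line $c\ell_\alpha$ at some $p\in(p_h,1)$.
For such an $h$, choose rationals $0<p_1<p<p_2<1$ with $c\ell_\alpha(p_1)<bp_1$.
Let $\La$ be the profile that equals $\ell_\alpha$ on $[p_1,p_2]$ and is affine on $[0,p_1]$ and on $[p_2,1]$.
Then $c\La\in\cL_b$ and $c\La\le h$, with equality at $p$.
Thus $N_\alpha$ is covered by countably many of the sets $E$, and it is $m$-null.

The supporting lines of $h$ at the points of $(p_h,1)$ form a connected family, and two supporting lines of the same level coincide.
If $h$ is not affine on $(p_h,1)$, their levels therefore fill a non-degenerate interval, and $h\in N_\alpha$ for some rational $\alpha$.
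Consequently, $m$-almost every $h$ agrees on $(p_h,1)$ with an affine barrier $\bar h\le h$, and each level of $\bar h$ occurs only on a null set.

If $p_h=0$, as always happens when $b=\infty$, then $h=\bar h$.
Otherwise $b=1$ and $\bar h(p_h)=p_h$.
Since $\bar h(0)\ge0$, we then have $\bar h(p)\ge p\ge\La(p)$ on $[0,p_h]$ for all $\La\in\cL_1$.
So $h$ and $\bar h$ are crossed by the same profiles of $\cL_b$, and the image of $m$ under $h\mapsto\bar h$ represents $V$.
\end{proof}

\section{Inequality indices and the expectile star-shaped set}
\label{sec:indices}

For $X\in\cS$, let
\[
\cE_X=\big\{(t,tx):\ 0<t<1/2,\ \ e_X(t)<x<e_X(1-t)\big\}.
\]
For non-degenerate $X$, its closure is the expectile star-shaped set of~\cite{CT}.
By a \emph{weight} we mean a positive Borel measure on $\R^2$ concentrated on
$\Sigma=\{(t,tx):0<t<1/2,\ x\ne1\}$.
It need not be finite or have a density.

\begin{theorem}\label{thm:index}
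Let $I$ be a relative index.
\begin{enumerate}
\item[\textup{(i)}] $I$ satisfies \textup{(con)} and \textup{(dec)} if and only if there is a positive Radon measure $m$ on $\cH_1$ such that
\[
I(X)=m\big(\{h:\ \La_{\widetilde X}\text{ crosses }h\}\big),\qquad X\in\cS_+.
\]
\item[\textup{(ii)}] Assume \textup{(dif)}. Then $I$ satisfies \textup{(con)} and \textup{(dec)} if and only if there is a weight $M$ such that
\[
I(X)=M(\cE_{\widetilde X}),\qquad X\in\cS_+.
\]
\item[\textup{(iii)}] Assume \textup{(dif)} and \textup{(str)}. Then $I$ satisfies \textup{(ind)} if and only if there are a weight $M$ and a continuous, strictly increasing function $f$ such that
\[
f(I(Y))-f(I(X))=M(\cE_{\widetilde Y}\setminus\cE_{\widetilde X})-M(\cE_{\widetilde X}\setminus\cE_{\widetilde Y})
\]
for all non-degenerate $X,Y\in\cS_+$, both terms on the right being finite.
\end{enumerate}
\end{theorem}

\begin{proof}
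Under (con) and (dec), $I$ is admissible.
Apply~\eqref{eq:crossing} to $\theta\La\le\La$ and let $\theta\downarrow0$.
Then $I(\theta\La)\to0$, and $G(\theta\La,\La)$ increases to the set of barriers crossed by $\La$.
So the formula in (i) holds for every representing measure.
The converse is contained in Theorem~\ref{thm:crossing}.

To an affine barrier $c\ell_\alpha$ with $\alpha\notin\{0,1/2,1\}$, assign the point $(t,tx)$ with
\[
t=\min\{\alpha,1-\alpha\},\qquad x=1+(2\alpha-1)c.
\]
This is a homeomorphism onto $\Sigma$. By Lemma~\ref{lem:expectile},
\begin{equation}\label{eq:duality}
\La_{\widetilde X}\text{ crosses }c\ell_\alpha\iff r_{\widetilde X}(\alpha)>c\iff(t,tx)\in\cE_{\widetilde X}.
\end{equation}
For the direct implications, take $V=I$ in (ii), and take $V=f\circ I$ from Proposition~\ref{prop:ordinal} in (iii).
By Lemma~\ref{lem:ties} and Proposition~\ref{prop:affine}, $V$ is represented by a measure on the affine barriers that gives no mass to the levels $0$, $1/2$ and $1$.
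Let $M$ be its image on $\Sigma$.
Now (ii) follows from the first paragraph and~\eqref{eq:duality}.
For (iii), apply~\eqref{eq:crossing} to compare each of $\La_{\widetilde X}$ and $\La_{\widetilde Y}$ with their minimum, and subtract.

Conversely,~\eqref{eq:duality} turns a weight into a measure on barriers satisfying~\eqref{eq:crossing}.
So $I$ in (ii), and $f\circ I$ in (iii), are nondecreasing and satisfy~\eqref{eq:add} on $\cL_1$.
This gives (con) and (dec) in the first case, and (ind) in the second.
Degenerate variables cause no difficulty: if one of the variables in (dec) or (ind) is degenerate, all of them are.
\end{proof}

\begin{remark}\label{rem:entropy}
The generalized entropy indices satisfy (con), (dec) and (dif), so they too are weighted areas of $\cE_{\widetilde X}$.
The weight is explicit.
Let $\mu=\bE[X]$ and let $\varphi$ be of class $C^2$.
Taylor's formula gives
\[
\bE[\varphi(X)]-\varphi(\mu)=\int\varphi''(x)\min\big\{\bE[(X-x)_+],\bE[(X-x)_-]\big\}\,dx.
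\]
Suppose that $x=e_X(\tau)$ or $x=e_X(1-\tau)$, with $\tau<1/2$.
By~\eqref{eq:parts} and Lemma~\ref{lem:expectile}, the minimum is
$|x-\mu|\,\tau/(1-2\tau)=|x-\mu|\int_0^\tau(1-2t)^{-2}dt$. Therefore
\[
\bE[\varphi(X)]-\varphi(\mu)=\int_0^{1/2}\int_{e_X(t)}^{e_X(1-t)}\frac{|x-\mu|\,\varphi''(x)}{(1-2t)^2}\,dx\,dt.
\]
In particular, $\Var[X]=\int_0^1r_X(\alpha)^2\,d\alpha$.
\end{remark}

\section{Deviation and risk measures}
\label{sec:deviations}

Positive homogeneity determines the radial part of the representing measure and the transformation $f$.
This leads to explicit formulas.

\subsection{Deviation measures}

Let $\cH^*$ be the compact set of barriers with $h(1/2)=1/2$. It contains every $\ell_\alpha$.
Put $\phi_q(z)=z^q/q$ for $q\ne0$, and $\phi_0(z)=\ln z$.
The power mean of a positive function $g$ under a probability measure $\nu$ is
\[
\|g\|_{q,\nu}=\phi_q^{-1}\Big(\int\phi_q(g)\,d\nu\Big).
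\]
We also set $\|0\|_{q,\nu}=0$.
We first describe the classes obtained without differentiability.

\begin{proposition}\label{prop:deviation}
Let $D$ be a deviation measure.
\begin{enumerate}
\item[\textup{(i)}] $D$ satisfies \textup{(con)} and \textup{(dec)} if and only if $D(X)=\int\rho_h(\La_X)\,d\nu(h)$ for a finite positive measure $\nu$ on $\cH^*$. In this case $D$ is subadditive.
\item[\textup{(ii)}] If $D$ satisfies \textup{(str)} and \textup{(ind)}, then $D(X)=c\,\|h\mapsto\rho_h(\La_X)\|_{q,\nu}$ for some $c>0$, $q\in\R$ and a probability measure $\nu$ on $\cH^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (ii), let $f$ be given by Proposition~\ref{prop:ordinal}. Its domain is $(0,\infty)$.
For $\lambda>0$, the function $\La\mapsto f(\lambda D(\La))=f(D(\lambda\La))$ is also admissible.
By uniqueness, $f(\lambda z)=a_1(\lambda)f(z)+a_0(\lambda)$ for suitable $a_0,a_1$.
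The continuous, strictly increasing solutions of this equation are the increasing affine transforms of the functions $\phi_q$~\cite[Section~3.3]{HLP}.
Thus $V=\phi_q\circ D$ is admissible for some $q$.
Under the axioms of (i), the same holds with $q=1$ and $V=D$.

The set of measures representing $V$ is nonempty and convex, and it is vaguely compact by Lemma~\ref{lem:limit}.
Since $\lambda G(\La,\Ga)=G(\lambda\La,\lambda\Ga)$, this set is preserved by the maps
$m\mapsto\lambda^{-q}m(\lambda\,\cdot)$, $\lambda>0$.
These maps are continuous and affine, and they commute.
By the Markov--Kakutani theorem they have a common fixed point $m$.
Write each barrier as $zh$, with $z>0$ and $h\in\cH^*$.
In these coordinates, the fixed point has the form
\begin{equation}\label{eq:polar}
m=z^{q-1}dz\otimes\nu
\end{equation}
for a finite measure $\nu$.
Now $zh\in G(\La,\Ga)$ if and only if $\rho_h(\La)\le z<\rho_h(\Ga)$.
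For the measure~\eqref{eq:polar}, formula~\eqref{eq:crossing} is therefore equivalent to
\begin{equation}\label{eq:power}
V(\La)=C+\int_{\cH^*}\phi_q\big(\rho_h(\La)\big)\,d\nu(h)
\end{equation}
for a constant $C$.
Homogeneity forces $C=0$ if $q\ne0$, and $\nu(\cH^*)=1$ if $q=0$.
This proves both representations, after normalizing $\nu$ in (ii).

The converse in (i) follows from the same equivalence and Theorem~\ref{thm:crossing}.
Subadditivity follows from $\La_{X+Y}\le\La_X+\La_Y$.
\end{proof}

\begin{remark}
No barrier can be omitted from (i): if $g\in\cH^*$ and $\rho_g=\int\rho_h\,d\nu(h)$, then $\nu=\delta_g$.
To see this, let $\ell$ support $g$ at $t\in(0,1)$, and let $\La$ be the tent with apex $(t,g(t))$.
Put $\Ga_k(p)=\min\{\ell(p),kp,k(1-p)\}$.
For large $k$ we have $\La\le\Ga_k\le g$, and so $\rho_g(\La)=\rho_g(\Ga_k)=1$.
Every $h$ in the support of $\nu$ must then satisfy $\rho_h(\Ga_k)=\rho_h(\La)=g(t)/h(t)$.
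Letting $k\to\infty$ shows that $(h(t)/g(t))\,\ell$ supports $h$ at $t$.
Hence $h'/h=g'/g$ almost everywhere, and $h=g$.
In particular, the class in (i) is strictly larger than the class of mixtures of the two kinds of functionals in Remark~\ref{rem:barriers}.
\end{remark}

Differentiability selects the expectiles from this class.

\begin{theorem}\label{thm:expectile}
Let $D$ be a deviation measure.
\begin{enumerate}
\item[\textup{(i)}] $D$ satisfies \textup{(con)}, \textup{(dec)} and \textup{(dif)} if and only if
\[
D(X)=\int_0^1\big|e_X(\alpha)-\bE[X]\big|\,d\mu(\alpha),\qquad X\in\cS,
\]
for an atomless positive measure $\mu$ on $[0,1]$ with $\int|2\alpha-1|\,d\mu(\alpha)<\infty$.
The measure $\mu$ is unique.
\item[\textup{(ii)}] $D$ satisfies \textup{(str)}, \textup{(ind)} and \textup{(dif)} if and only if
\[
D(X)=c\,\|r_X\|_{q,\nu},\qquad X\in\cS,
\]
for some $c>0$, $q\in\R$ and an atomless probability measure $\nu$ with support $[0,1]$.
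The triple $(c,q,\nu)$ is unique, and \textup{(dec)} holds exactly when $q=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The case $D=0$ corresponds to $\mu=0$, and we exclude it.
By Lemma~\ref{lem:expectile}, the formula in (i) then reads $D(X)=c\,\|r_X\|_{1,\nu}$, where $c\,d\nu=|2\alpha-1|\,d\mu$.
So the two parts can be treated together.

\emph{Necessity of the formula.}
By Lemma~\ref{lem:ties} and Proposition~\ref{prop:affine}, the measure~\eqref{eq:polar} is concentrated on affine barriers and gives no mass to any level.
Hence $\nu$ is an atomless measure on $\{\ell_\alpha:0\le\alpha\le1\}$, and $\rho_{\ell_\alpha}(\La_X)=r_X(\alpha)$.

In the rest of the proof, $D(X)=c\,\|r_X\|_{q,\nu}$ with $\nu$ atomless.

\emph{Consistency and independence.}
The function $\phi_q\circ D$ has the form~\eqref{eq:power}, so it is admissible.
This gives (con) and (ind), and (dec) when $q=1$.

\emph{Differentiability.}
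For the empirical distribution of a nonconstant $x\in\R^n$ with mean $\bar x$, Lemma~\ref{lem:expectile} gives
\[
r_x(\alpha)=\max_{S}\frac{\sum_{i\in S}(\bar x-x_i)}{n\,\ell_\alpha(|S|/n)},
\]
where $S$ ranges over the nonempty proper subsets of $\{1,\dots,n\}$.
The maximizer is unique unless the profile of $x$ is a multiple of $\ell_\alpha$ on some edge.
This excludes only finitely many $\alpha$.
So, for $\nu$-almost every $\alpha$, the map $y\mapsto r_y(\alpha)$ is linear near $x$.
These maps are Lipschitz and bounded away from zero near $x$, uniformly in $\alpha$.
Dominated convergence gives (dif).

\emph{Strictness.}
Suppose that $\La_X\le\La_Y$ and $\La_X(p)<\La_Y(p)$, with $X$ non-degenerate.
If $z\ell_\alpha$ supports $\La_X$ at $p$, then $r_X(\alpha)=z<r_Y(\alpha)$.
By continuity, $r_X<r_Y$ near $\alpha$.
If $X$ is degenerate and $Y$ is not, then $r_X<r_Y$ everywhere.
Hence full support implies (str).

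Conversely, suppose that $\nu$ vanishes on an open neighborhood $U$ of some $\beta\in(0,1)$.
Choose a profile $\La$ that equals $\ell_\beta$ on an edge, with splitting function $T$.
For $\alpha\notin U$, the function $\rho_{\ell_\alpha}(\La)\ell_\alpha-\La$ is affine, nonnegative and nonzero on that edge.
Its value at the midpoint is bounded away from zero, by compactness.
So it dominates $\eps T$ for some $\eps>0$ independent of $\alpha\notin U$.
Then $D(\La+\eps T)=D(\La)$ for small $\eps$, and (str) fails.

\emph{Uniqueness.}
In (ii), the uniqueness in Proposition~\ref{prop:ordinal} determines $q$, and it shows that (dec) forces $q=1$.
Now fix $q$, and consider the profile with vertices $1/3$, $2/3$ and values $y_1/3$, $y_2/3$ there.
For this profile, $r(\alpha)=\max\{y_1/(1+\alpha),\,y_2/(2-\alpha)\}$.
At $(y_1,y_2)=(1+\beta,2-\beta)$, with $\beta\in(0,1)$, we obtain
\[
\frac{\partial\,\phi_q(D)}{\partial y_2}=c^q(2-\beta)^{q-1}\int_\beta^1(2-\alpha)^{-q}\,d\nu(\alpha).
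\]
This determines $\nu$, and then $D$ determines $c$.
\end{proof}

Gini's mean difference satisfies (str) and (dec) but not (dif).
The standard deviation is the case $q=2$ of (ii), with $\nu$ equal to Lebesgue measure, by Remark~\ref{rem:entropy}.

\subsection{Integrated expectile indices and risk measures}

Up to normalization, the indices of~\cite{CT} are those of the next corollary with $\mu$ absolutely continuous.

\begin{corollary}
For a relative index $I$, the following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] $I$ satisfies \textup{(con)}, \textup{(dec)} and \textup{(dif)}, and $\bE[X]\,I(X)$ is unchanged when $X$ is replaced by $c+X$ or $c-X$ within $\cS_+$.
\item[\textup{(b)}] For an atomless positive measure $\mu$ on $[0,1/2)$ with $\int(1-2\alpha)\,d\mu(\alpha)<\infty$,
\[
I(X)=\int_0^{1/2}\big[e_{\widetilde X}(1-\alpha)-e_{\widetilde X}(\alpha)\big]\,d\mu(\alpha),\qquad X\in\cS_+.
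\]
\end{enumerate}
\end{corollary}

\begin{proof}
Under (a), put $D(X)=\bE[X+c]\,I(X+c)$ for any $c>-\min X$.
This is a deviation measure satisfying the three axioms, and $D(-X)=D(X)$.
Since $e_{-X}(\alpha)=-e_X(1-\alpha)$, the unique measure in Theorem~\ref{thm:expectile}(i) is symmetric about $1/2$.
This gives (b).
The converse follows from the same theorem.
\end{proof}

A \emph{homogeneous risk measure} is a map $R\colon\cS\to\R$ such that $R(tX+c)=tR(X)-c$ for $t\ge0$ and $c\in\R$, and $R(Y)\le R(X)$ whenever $X\le Y$.
It is \emph{coherent} if it is subadditive.

\begin{corollary}
A law-invariant homogeneous risk measure satisfying \textup{(con)} and \textup{(dec)} is coherent.
Those that also satisfy \textup{(dif)} are exactly the functionals
\[
R(X)=-\int_{[0,1]}\bE\big[\min\{X,e_X(\alpha)\}\big]\,d\nu(\alpha),
\]
where $\nu$ is a probability measure with no atom in $[0,1)$.
\end{corollary}

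\begin{proof}
The deviation measure $D=R+\bE$ inherits the axioms, so it is subadditive by Proposition~\ref{prop:deviation}.
Under (dif), we have $D(X)=\int r_X\,d\nu_0$ for a finite atomless measure $\nu_0$.
If $X$ is the indicator of an event of probability $1-p$, then $r_X(\alpha)=p(1-p)/\ell_\alpha(p)$.
The inequality $R(X)\le0$ therefore reads $\int p/\ell_\alpha(p)\,d\nu_0(\alpha)\le1$.
Letting $p\uparrow1$ gives $\int(1-\alpha)^{-1}d\nu_0\le1$.
Define $d\nu=(1-\alpha)^{-1}d\nu_0$ on $[0,1)$, and put the remaining mass at $1$.
By~\eqref{eq:parts},
\[
(1-\alpha)\,r_X(\alpha)=\bE[X]-\bE\big[\min\{X,e_X(\alpha)\}\big],
\]
and the formula follows.
Conversely, the formula defines a homogeneous risk measure, because expectiles are monotone and affine equivariant.
The three axioms follow from the last identity and Theorem~\ref{thm:expectile}(i).
\end{proof}

\begin{remark}
Let $1\le p<\infty$.
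Suppose that a functional on $L^p$, or on its strictly positive elements, is lower semicontinuous and satisfies (con).
Its value at $X$ is then the limit of its values at $\bE[X\mid\mathcal F_n]$, for finite $\sigma$-algebras $\mathcal F_n$ increasing to $\sigma(X)$.
The profiles of these variables increase to $\La_X$.
So if the restriction of the functional to simple variables is given by Theorem~\ref{thm:index}(i),~(ii) or Theorem~\ref{thm:expectile}, the same formula holds on the whole domain, by monotone convergence.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

The integrated expectile indices decompose exactly over income strata, and this property explains their form.
Among convex-order consistent relative indices, stratum decomposability is equivalent to a crossing formula with convex barriers.
The Gini index uses barriers with a single corner.
Differentiable indices need only straight barriers, and these correspond to the points of the plane in which the expectile star-shaped set lies.

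Two questions are not settled here.
Theorem~\ref{thm:index} does not say which weights give a differentiable index; Theorem~\ref{thm:expectile} answers the corresponding question for deviation measures.
Also, all the results are univariate.
An axiomatic description of the volume-based multivariate indices of~\cite{CT} would need a different notion of stratum.

\appendix

\section{Proof of Theorem~\ref{thm:crossing}}
\label{app:crossing}

We first show that representations pass to the limit.
We then treat smooth integral functionals, and finally we approximate an admissible function by such functionals.

\begin{lemma}\label{lem:limit}
Let $V$ be admissible.
Let $m_n$ be positive Radon measures on $\cH_b$ such that $m_n(G(\La,\Ga))\to V(\Ga)-V(\La)$ for all $\La\le\Ga$ in $\cL_b$.
Then $(m_n)$ has a vaguely convergent subsequence, and every vague limit point represents $V$.
\end{lemma}

\begin{proof}
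Suppose that a barrier $h$ satisfies $\rho_h(\La)\le1\le\rho_h(\Ga)$.
Then $h\ge\La$, and $h(p)\le\Ga(p)$ for some $p\in(0,1)$.
It follows that $h(1)\le\Ga'(0)<b$ and $h(0)\le-\Ga'(1)$.
Hence these barriers form a compact subset of $\cH_b$, and $G(\La,\Ga)$ is relatively compact.

The open sets $U(\La,\Ga)=\{h:\rho_h(\La)<1<\rho_h(\Ga)\}\subseteq G(\La,\Ga)$ form an upward directed family.
They cover $\cH_b$, because each $h\in\cH_b$ has $h(p)<bp$ for some $p\in(0,1)$ and so is crossed by a tent in $\cL_b$.
Thus every compact set lies in one of them, and $(m_n)$ is bounded on compact sets.
This gives a vaguely convergent subsequence. Let $m$ be the limit of any such subsequence.

For $\theta<1$ close to $1$, the portmanteau theorem gives
\[
m(\{h:\rho_h(\La)=1\})\le m\big(U(\theta\La,\La/\theta)\big)\le V(\La/\theta)-V(\theta\La).
\]
The right-hand side tends to $0$ as $\theta\uparrow1$.
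So the boundary of every $G(\La,\Ga)$ is $m$-null, and $m_n(G(\La,\Ga))\to m(G(\La,\Ga))$ along the subsequence.
\end{proof}

For a smooth function $L(t,y,s)$ on $\R^3$, put
\[
J(u)=\int_0^1L\big(t,u(t),u'(t)\big)\,dt,\qquad A=L_y-L_{st}-sL_{sy},\qquad B=L_{ss}.
\]
If $u$ and $\eta$ are smooth and $\eta(0)=\eta(1)=0$, integration by parts gives
\begin{equation}\label{eq:variation}
\frac{d}{d\eps}J(u+\eps\eta)\Big|_{\eps=0}=\int_0^1(A-Bu'')\,\eta\,dt,
\end{equation}
where $A$ and $B$ are evaluated at $(t,u(t),u'(t))$.

\begin{lemma}\label{lem:smooth}
If $A>0$ and $B>0$ on $\R^3$, there is a positive Borel measure $m$ on $\cH_\infty$ such that
$J(\La)-J(0)=m(\{h:\La\text{ crosses }h\})$ for all $\La\in\cL_\infty$.
\end{lemma}

\begin{proof}
Since $A_s=-B_t-sB_y$, the vector field $v=(B,sB,A)$ is divergence-free.
Along the flow of $v/(A+B)$ we have $\dot t,\dot s\in(0,1)$, $\dot t+\dot s=1$ and $\dot y=s\dot t$.
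So this flow is complete, and each orbit meets the plane $\Pi=\{t+s=0\}$ exactly once.
We identify the orbits with the points $\omega\in\Pi$, and we let $\sigma$ be the flux measure of $v$ on $\Pi$.
The $2$-form $\iota_v(dt\wedge dy\wedge ds)$ is closed and is annihilated by $v$.
It is therefore the pullback of its restriction to $\Pi$ under the projection along orbits.
Consequently, if a surface is transversal to $v$ and meets each orbit at most once, the orbits it meets form an open subset of $\Pi$ whose $\sigma$-measure is the flux through the surface.

Each orbit has the form $\{(t,g_\omega(t),g_\omega'(t))\}$, where $g_\omega$ is defined on an open interval and $g_\omega''=A/B>0$.
Since $t+s$ ranges over $\R$, we have $|g_\omega'|\to\infty$ at every finite endpoint of the interval.
Extend $g_\omega$ to a lower semicontinuous convex function on $\R$, equal to $+\infty$ outside the closure of the interval.
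It has subgradients only on the original open interval.
Let $\Omega_0$ be the set of $\omega$ such that $g_\omega$ is positive on $[0,1]$ and finite at some point of $(0,1)$.

Let $u\not\equiv0$ be smooth and concave on $[0,1]$, with $u(0)=u(1)=0$. Consider the surface
\[
(t,\theta)\longmapsto\big(t,\theta u(t),\theta u'(t)\big),\qquad(t,\theta)\in(0,1)^2.
\]
Its flux density is $(A-\theta Bu'')u>0$.
By~\eqref{eq:variation}, its total flux is $J(u)-J(0)$.

Suppose that the orbit $\omega$ meets the surface at $(t,\theta)$.
Then $g_\omega$ is tangent to $\theta u$ at $t$, and $g_\omega>\theta u$ on $[0,1]\setminus\{t\}$ by strict convexity.
So $\omega\in\Omega_0$, the number $\theta<1$ is the minimum of $g_\omega/u$, and $t$ is the only minimizer.
In particular, the orbit meets the surface only once.

Conversely, let $\omega\in\Omega_0$ and $u\not\le g_\omega$ on $[0,1]$.
The function $g_\omega/u$ is lower semicontinuous and tends to $\infty$ at $0$ and $1$.
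So it attains a minimum $\theta\in(0,1)$ at some $t\in(0,1)$.
Then $\theta u'(t)$ is a subgradient of $g_\omega$ at $t$, and the orbit meets the surface.
We have shown that
\begin{equation}\label{eq:flux}
J(u)-J(0)=\sigma\big(\{\omega\in\Omega_0:\ u\not\le g_\omega\text{ on }[0,1]\}\big),
\end{equation}
and that the set on the right is open.
Taking large multiples of $u$ shows that $\Omega_0$ is open.

Extend $\La\in\cL_\infty$ affinely beyond $0$ and $1$, and mollify it with a symmetric kernel of shrinking width.
This gives smooth concave functions $u_j\uparrow\La$ that vanish at $0$ and $1$ for large $j$, with $u_j'\to\La'$ boundedly almost everywhere.
Hence~\eqref{eq:flux} also holds for $u=\La$, again with an open set on the right.

For $\omega\in\Omega_0$, let $h_\omega$ be the supremum of the affine functions $\ell$ with $0\le\ell\le g_\omega$ on $[0,1]$.
It is finite and nonzero, so it is a barrier.
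By the sandwich theorem for a concave and a convex function, $\La\le g_\omega$ on $[0,1]$ if and only if $\La\le h_\omega$.
A barrier $h$ has $h(p)<z$ exactly when it is crossed by the tent with apex $(p,z)$.
So $\omega\mapsto h_\omega$ is Borel, and we take for $m$ the image of $\sigma|_{\Omega_0}$.
\end{proof}

\begin{proof}[Proof of the existence part of Theorem~\ref{thm:crossing}]
Let $V$ be admissible, and fix $n\ge3$.

\emph{Step 1: extension.}
Put $c_n=1-1/n$ if $b=1$, and $c_n=n$ if $b=\infty$.
Let $\Delta$ be the triangle with vertices $(0,0)$, $(1,0)$ and $(1/2,1/n)$, and let
\[
Q=\{(p,z):\ 1/n\le p\le1-1/n,\ \ 0\le z\le c_np\}.
\]
For a closed convex polyhedral set $K\subseteq\R^2$, possibly empty, put $\widehat K=\conv(\Delta\cup(K\cap Q))$.
The upper boundary of $\widehat K$ is the graph of a profile in $\cL_b$.
Let $W(K)$ be the value of $V$ at this profile.
Then $W$ is bounded and monotone under inclusion.

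Let a vertical line cut $K$ into closed parts $K^-$ and $K^+$, with intersection $K^0$.
Every point of $\widehat K\setminus\Delta$ lies on a segment from $\Delta$ to $K\cap Q$, so $\widehat K=\widehat{K^-}\cup\widehat{K^+}$.
Also $\widehat{K^0}=\widehat{K^-}\cap\widehat{K^+}$.
Indeed, a point outside $\widehat{K^0}$ lies in an open half-plane $H$ disjoint from $\widehat{K^0}$.
The convex set $H\cap K\cap Q$ misses the vertical line, so $H$ is disjoint from $\widehat{K^-}$ or from $\widehat{K^+}$.
Lemma~\ref{lem:valuation} now gives
\begin{equation}\label{eq:cut}
W(K)-W(K^-)=W(K^+)-W(K^0).
\end{equation}

For a concave piecewise affine function $u$ on $\R$, let $W(u)$ be the value of $W$ at its hypograph. Put
\[
\Phi(t,y,s)=W\big(\{(p,z):\ p\le t,\ \ z\le y+s(p-t)\}\big).
\]
Let $t_0<\dots<t_k$, with $t_0<1/n$ and $t_k>1-1/n$, and suppose that $u$ has slope $s_i$ on $[t_i,t_{i+1}]$.
Truncate the hypograph of $u$ at $p\le t$.
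By~\eqref{eq:cut}, the change in $W$ as $t$ moves from $t_i$ to $t_{i+1}$ depends only on the restriction of $u$ to $[t_i,t_{i+1}]$.
Hence
\begin{equation}\label{eq:edges}
W(u)=W(\emptyset)+\sum_{i=0}^{k-1}\Big[\Phi\big(t_{i+1},u(t_{i+1}),s_i\big)-\Phi\big(t_i,u(t_i),s_i\big)\Big].
\end{equation}
Since $Q\subseteq\{p>0\}$, the bounded function $\Phi$ is nondecreasing in each of the coordinates $(t,\,y-st,\,s)$.
It is therefore Lebesgue measurable.

\emph{Step 2: smoothing.}
For $\gamma\in\R^3$, define $u_\gamma$ by $u_\gamma(p+\gamma_1)=u(p)+\gamma_2+\gamma_3p$.
Let $\zeta$ be a smooth probability density supported in $[-n^{-2},n^{-2}]^3$, and set
\[
\Phi_n(t,y,s)=\int\Phi(t+\gamma_1,\ y+\gamma_2+\gamma_3t,\ s+\gamma_3)\,\zeta(\gamma)\,d\gamma.
\]
Taking the arguments of $\Phi$ as new variables of integration shows that $\Phi_n$ is smooth.
Let $L_n=(\partial_t+s\,\partial_y)\Phi_n$, and let $J_n$, $A_n$, $B_n$ be the associated objects.
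For a concave piecewise affine $u$ on $[0,1]$, extended affinely to $\R$, apply~\eqref{eq:edges} to each $u_\gamma$ and integrate:
\begin{equation}\label{eq:average}
J_n(u)=\int W(u_\gamma)\,\zeta(\gamma)\,d\gamma-W(\emptyset).
\end{equation}

The right-hand side is nondecreasing in $u|_{[0,1]}$.
By interpolation on a common grid, $J_n$ is also nondecreasing on smooth concave functions.
Apply~\eqref{eq:variation} to a parabola $u$ with $u''=-\kappa<0$ and to an arbitrary $\eta\ge0$.
This gives $A_n+\kappa B_n\ge0$ on $(0,1)\times\R^2$ for every $\kappa>0$, and so $A_n,B_n\ge0$ there.
For $t<1/n$ and for $t>1-1/n$, the function $\Phi$ is constant along the integral lines of $\partial_t+s\,\partial_y$.
Thus $L_n$ vanishes for $t$ outside a compact subset of $(0,1)$, and $A_n,B_n\ge0$ on all of $\R^3$.

Adding $(y+s^2/2)/n$ to $L_n$ adds $1/n$ to both $A_n$ and $B_n$.
Lemma~\ref{lem:smooth} therefore provides a measure $m_n$ such that, for $\La\le\Ga$ in $\cL_b$,
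\[
m_n\big(G(\La,\Ga)\big)=J_n(\Ga)-J_n(\La)+\frac1n\int_0^1\Big(\Ga-\La+\frac{\Ga'^2-\La'^2}{2}\Big)\,dt.
\]
Every compact subset of $\cH_b$ lies in some $G(\La,\Ga)$, so the restriction of $m_n$ to $\cH_b$ is Radon.

\emph{Step 3: convergence.}
Fix $\La\in\cL_b$.
There is a constant $C$ such that $|\La_\gamma-\La|\le Cn^{-2}$ and $\La\ge1/(Cn)$ on $[1/n,1-1/n]$, for all $n$ and all $\gamma$ in the support of $\zeta$.
With $\eps_n=C^2/n$, it follows for large $n$ that
\[
W\big((1-\eps_n)\La\big)\le W(\La_\gamma)\le W\big((1+\eps_n)\La\big).
\]
For large $n$, the graphs of $(1\pm\eps_n)\La$ lie above $\Delta$ and have their corners in $Q$.
The two bounds then equal $V((1\pm\eps_n)\La)$, and both tend to $V(\La)$.
By~\eqref{eq:average}, $m_n(G(\La,\Ga))\to V(\Ga)-V(\La)$.
Lemma~\ref{lem:limit} completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:ordinal}}
\label{app:ordinal}

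We use two classical facts.
\begin{enumerate}
\item[(F1)] (Gorman~\cite{Gor}.)
Let $w$ be continuous and strictly increasing in each variable on a product of three open intervals.
Suppose that the order induced by $w$ on the pairs $(x_1,x_2)$ does not depend on $x_3$, and that the order induced on the pairs $(x_2,x_3)$ does not depend on $x_1$.
Then $f\circ w=w_1(x_1)+w_2(x_2)+w_3(x_3)$ for some continuous, strictly increasing $f$.
\item[(F2)] (Pexider's equation.)
If $g$ is continuous and $g(z_1+z_2)=g_1(z_1)+g_2(z_2)$ on an open rectangle, then $g$ is affine on the set of sums $z_1+z_2$.
\end{enumerate}
They give local solutions, which we patch together along level sets.
For related local-to-global arguments, see~\cite{CW}.

Let $n\ge32$ be a power of $2$.
Let $\cL^{(n)}$ be the set of profiles in $\cL_b$ whose vertices lie in $\{i/n:0<i<n\}$.
We identify such a profile with the vector $(\La(i/n))_{0<i<n}$.
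The profiles having all $n-1$ vertices form an open convex set $O\subseteq\R^{n-1}$, which is dense in $\cL^{(n)}$.
By~\eqref{eq:ratio}, $\Psi$ is continuous on $\cL^{(n)}$.
By (str), it is positive and strictly increasing in each coordinate.

Any two elements of $\cL^{(n)}$ have a common majorant in $O$: take the least concave majorant of their maximum and add a small element of $O$.
Since $\Psi(\theta\La)\to0$ as $\theta\downarrow0$, it follows that $\Psi(\cL^{(n)})=\Psi(O)$ is an open interval with left endpoint $0$.
The level sets of $\Psi$ in $O$ are connected.
Indeed, join two points of a level set to a common majorant by segments.
Each point of this path returns to the level set after multiplication by a unique factor in $(0,1]$, and the factor depends continuously on the point.

\emph{Step 1: local solutions.}
Call two indices \emph{distant} if they differ by at least $2$.
A \emph{$k$-slice}, for $k=2,3$, is obtained from an open box in $O$ by fixing all coordinates except $k$ pairwise distant ones.
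A \emph{chart} of a slice $S$ is a continuous, strictly increasing function $f$ on $\Psi(S)$ such that $f\circ\Psi$ is, on $S$, a sum of functions of one coordinate each.

Consider a $3$-slice with free indices $i<k<j$.
Axiom (ind) for the interval $[(k+1)/n,1]$ shows that the order on the coordinates $i,k$ does not depend on coordinate $j$.
Axiom (ind) for $[0,(k-1)/n]$ shows that the order on the coordinates $k,j$ does not depend on coordinate $i$.
By (F1), every $3$-slice has a chart.
Every $2$-slice lies in a $3$-slice, so it has a chart too.
By (F2), the chart of a $2$-slice is unique up to increasing affine maps.

\emph{Step 2: compatibility.}
For $\La\in O$ and a distant pair $\{i,j\}$, take a $2$-slice through $\La$ with these free indices.
Consider the germ of its chart at $\Psi(\La)$, modulo increasing affine maps.
By uniqueness, this class does not depend on the size of the slice.
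Two pairs contained in a pairwise distant triple give the same class.
Given two distant pairs $\{i,j\}$ and $\{i',j'\}$, choose $k$ and $l$ distant from each other and from these four indices.
This is possible because $n\ge32$.
The chain $\{i,j\}$, $\{i,k\}$, $\{k,l\}$, $\{i',k\}$, $\{i',j'\}$ shows that the class depends only on $\La$.
Denote it by $\chi(\La)$.

Two points of a $2$-slice with the same value of $\Psi$ have the same class.
Now let $\Ga$ be close to $\La$, with $\Psi(\Ga)=\Psi(\La)$.
By continuity and strict monotonicity, a small change in one coordinate can be compensated by a small change in any other, so that $\Psi$ keeps its value.
Starting from $\La$, move coordinate $n-2$ to its value in $\Ga$, compensating with coordinate $1$.
Then move the coordinates $1,\dots,n-3$ in turn to their values in $\Ga$, compensating with coordinate $n-1$.
The final point agrees with $\Ga$ in all coordinates but the last and has the same value of $\Psi$, so it equals $\Ga$.
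Each move takes place in a $2$-slice.
Thus $\chi$ is locally constant on level sets, and hence constant on them.

It follows that any two charts of $2$-slices are affinely related near each point of their common domain.
They are therefore affinely related on that whole interval.
Their domains are open intervals covering the interval $\Psi(O)$.
So they can be normalized to form a single continuous, strictly increasing function $f_n$ on $\Psi(O)$ that is a chart of every $2$-slice.
This function is unique up to increasing affine maps.

\emph{Step 3: the identity on a grid.}
Put $V_n=f_n\circ\Psi$.
On every open box in $O$, the mixed differences of $V_n$ in two distant coordinates vanish.
Fix $\La\in O$ and $t=j/n$. For $a,c\in[0,1]$, let
\[
\La_{a,c}=\La^t+a\big(\La^{[t,1]}-\La^t\big)+c\big(\La^{[0,t]}-\La^t\big).
\]
This is a convex combination of the four profiles in~\eqref{eq:add}, with weight $ac$ on $\La$.
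So it belongs to $O$ when $a,c>0$.
The parameter $a$ moves only coordinates below $j$, and $c$ moves only coordinates above $j$.
By telescoping, the mixed differences of $(a,c)\mapsto V_n(\La_{a,c})$ vanish on small rectangles around each point of $(0,1]^2$.
By subdivision they vanish on every rectangle in $(0,1]^2$, and by continuity on $[0,1]^2$.
This is~\eqref{eq:add}.
It extends by continuity to all $\La\in\cL^{(n)}$.

\emph{Step 4: conclusion.}
Suppose that $f$ is continuous and strictly increasing, and that $f\circ\Psi$ satisfies~\eqref{eq:add} on $\cL^{(n)}$ at all grid points.
Choosing $t$ between the two free indices shows that $f$ is a chart of every $2$-slice.
So $f$ is an increasing affine transform of $f_n$ on $\Psi(\cL^{(n)})$.
This applies to $f_{2n}$.
Every profile in $\cL_b$ lies below an element of some $\cL^{(n)}$, so the intervals $\Psi(\cL^{(n)})$ increase to $\Psi(\cL_b)$.
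After normalization, the functions $f_n$ thus define one function $f$ on $\Psi(\cL_b)$.
The same observation proves the uniqueness statement.

Finally, let $\La\in\cL_b$ and $t\in(0,1)$.
Let $\La_n$ interpolate $\La$ on the grid of mesh $1/n$, and choose grid points $t_n\to t$.
The four profiles in~\eqref{eq:add} for $(\La_n,t_n)$ converge to those for $(\La,t)$ in the sense of~\eqref{eq:ratio}.
Hence $f\circ\Psi$ satisfies~\eqref{eq:add}, and it is admissible. \qed

\end{document}
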